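# The Anchored Proximal Bootstrap and Sharp Limits on the Penalty Level for Finite-Dimensional Regularized Estimators

Claude

*Autonomous unpublished manuscript*

We study how heavily an estimator can be penalized before its sampling distribution ceases to be estimable, and we give a bootstrap that works up to that point. The estimators minimize $\hat Q_n(\beta)+(\lambda_n/\sqrt n)\,r(\beta)$ over $\mathbb R^d$, with $d$ fixed and $r$ finite and convex. The loss $\hat Q_n$ may be nonsmooth, but it must have a local quadratic expansion with a nonsingular Hessian.

Theorem 1 of Li (2021) shows that the proximal bootstrap estimates the law of $\sqrt n(\hat\beta_n-\beta_0)$ when $\lambda_n$ has a finite limit. The estimator itself stays consistent in the much larger range $\lambda_n=o(\sqrt n)$. In that range its scaled error usually has a diverging bias, and the proximal bootstrap can fail for every admissible scaling sequence (Remark 1).

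The anchored proximal bootstrap proposed here also costs one proximal step per draw. With a suitable center, which we call the anchor, it is consistent in the following cases.

| Penalty | True parameter | Penalty level |
|---|---|---|
| convex | every $\beta_0$ | $\lambda_n=O(1)$ |
| convex | Lebesgue-almost every $\beta_0$ | $\lambda_n=O(n^{1/4})$ |
| convex and definable in an o-minimal structure | every $\beta_0$ | $\lambda_n=o(\sqrt n)$ |

The last row includes the lasso, elastic net, convex bridge, fused lasso, SLOPE, group lasso and nuclear norm penalties. In every row, consistency holds jointly over the regularization path. We also show that no procedure can extend any of the three ranges (in the second row, among nondecreasing sequences $\lambda_n$). For least squares with a definable penalty, fourth moments and a nonsingular score variance, the bootstrap error is $O_p((1+\lambda_n)/\sqrt n)$. This rate is optimal under random design when $\lambda_n\to\infty$ and the penalty is nonconstant and attains its minimum.

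For bounded $\lambda_n$, Knight and Fu (2000) derive the limit law of the lasso, and Germain and Roueff (2010) derive that of the regularization path. Chatterjee and Lahiri (2011) center the lasso bootstrap at a thresholded estimator, and Camponovo (2015) gives a recentered pairs bootstrap. Our anchor for definable penalties generalizes the thresholding idea. For diverging $\lambda_n$, the closest results we know are those of Das, Chatterjee, and Lahiri (2019) and Choudhury and Das (2026). They concern the lasso and related coordinatewise penalties in linear or generalized linear models, under conditions that guarantee consistent variable selection. They allow growing dimension, which we do not. We need neither consistent selection, an irrepresentable condition, a smooth loss, nor a formula for the estimator.

Pötscher and Leeb (2009) show that the law of the lasso cannot be estimated uniformly near a kink. Our positive results are accordingly pointwise in the data distribution, as is that of Li (2021). Our negative results exclude even pointwise consistency. They use null-set and category arguments in the tradition of Le Cam (1953), Putter and van Zwet (1996), and Beran (1997).

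Section I develops the property of proximal mappings on which the method rests. Section II defines the bootstrap and states the theorems, and Section III concludes. Examples and proofs are in the Appendix.

## I. Proximal Residuals

Throughout, $r:\mathbb R^d\to\mathbb R$ is convex with subdifferential $\partial r$. For a symmetric positive definite $H$, let $\mu(H)$ be its smallest eigenvalue and $\|x\|_H^2=x'Hx$. For $t\ge0$,

$$
prox_{H,tr}(z)=\arg\min_\beta\Big\{t\,r(\beta)+\tfrac12\|\beta-z\|_H^2\Big\}
$$

is the unique $\beta$ with $H(z-\beta)\in t\partial r(\beta)$. We omit $H$ when it is the identity. Monotonicity of $\partial r$ gives the stability bound

$$
y-H\beta\in t\partial r(\beta),\quad u\in t\partial r(b)\quad\Longrightarrow\quad\|\beta-b\|\le\frac{\|y-Hb-u\|}{\mu(H)}.\tag{1}
$$

The *proximal residual* is $\Phi_t(x)=x-prox_{tr}(x)$. Thus $u\in t\partial r(b)$ if and only if $u=\Phi_t(b+u)$. Both $prox_{tr}$ and $\Phi_t$ are 1-Lipschitz. For $s\in\partial r(x)$, $t>0$ and $t_1\ge0$,

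$$
\|\Phi_t(x)\|\le t\|s\|,\qquad \|\Phi_t(x)-\Phi_{t_1}(x)\|\le|1-t_1/t|\,\|\Phi_t(x)\|.\tag{2}
$$

The first bound follows from $x=prox_{tr}(x+ts)$. The second follows from $p=prox_{t_1r}(p+(t_1/t)\Phi_t(x))$, where $p=prox_{tr}(x)$. In particular, $\Phi$ is locally Lipschitz in $(t,x)$.

Centering a bootstrap at a point $a$ instead of $\beta_0$ translates the penalty. The following definition describes sets of centers for which this translation is nearly harmless.

**DEFINITION 1:** *A flag for $r$ is a finite chain of closed sets $\emptyset=S_{-1}\subseteq S_0\subseteq\dots\subseteq S_J=\mathbb R^d$ with the following property. For each $j$ and each $\beta_0\in S_j\setminus S_{j-1}$, there are $C,\rho>0$ such that*

$$
\|\Phi_t(x+a-\beta_0)-\Phi_t(x)\|\le C\|a-\beta_0\|\big(t+\|x-\beta_0\|+\|a-\beta_0\|\big)\tag{3}
$$

*whenever $a\in S_j$ and $t$, $\|x-\beta_0\|$ and $\|a-\beta_0\|$ are at most $\rho$.*

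For the lasso one can take $S_j$ to be the $j$-sparse vectors. For the nuclear norm one can take the matrices of rank at most $j$ (Appendix 1).

We call $r$ *definable* if its graph belongs to an o-minimal structure on the real field (van den Dries and Miller 1996). This includes all semialgebraic functions, and all functions built from them by finitely many compositions with exponentials, logarithms and real powers.

**PROPOSITION 1:** *Every definable convex $r:\mathbb R^d\to\mathbb R$ has a flag.*

The proof uses a Verdier stratification. Bianchi, Hachem, and Schechtman (2021) and Davis, Drusvyatskiy, and Jiang (2021) use such stratifications to control tangential derivatives of an objective function. We apply that idea to $\Phi$, jointly in $t$ and $x$.

## II. Anchored Proximal Bootstrap

### A. Notation

Let $E_{\mathcal W}$ and $P_{\mathcal W}$ denote expectation and probability over the bootstrap weights, given the data. Let $BL_1$ be the set of 1-Lipschitz functions bounded by 1 in absolute value, and put

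$$
d_{BL}(Z^*,Z)=\sup_{f\in BL_1}\big|E_{\mathcal W}f(Z^*)-Ef(Z)\big|.
$$

The same symbol denotes the corresponding distance between two laws. It is meaningful even when no limit law exists. Outer probabilities and expectations are used where measurability is in doubt.

The penalty level ranges over a nonempty deterministic set $\mathcal L_n\subset[0,\infty)$, such as $\{\lambda_n\}$ or an interval. Write

$$
\Lambda_n=\sup\mathcal L_n,\qquad\tau_n=(1+\Lambda_n)/\sqrt n .
$$

Paths indexed by $\mathcal L_n$ carry the supremum norm $\|\cdot\|_\infty$.

### B. Regularized Estimators and Their Anchors

For $\lambda\in\mathcal L_n$, let

$$
\hat\beta_n(\lambda)\in\arg\min_{\beta\in\mathbb R^d}\Big\{\hat Q_n(\beta)+\frac{\lambda}{\sqrt n}r(\beta)\Big\},\qquad Z_n(\lambda)=\sqrt n\big(\hat\beta_n(\lambda)-\beta_0\big),
$$

where $\beta_0$ minimizes a population loss $Q$. We use the same inputs as Li (2021): an initial estimator $\bar\beta_n$, a Hessian estimate $\bar H_n$, a gradient or subgradient $\hat l_n$ of $\hat Q_n$, and its bootstrap analog $\hat l_n^*$. Given an anchor $\tilde\beta_n$, define

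$$
\begin{aligned}
D_n(\lambda)&=\hat\beta_n(\lambda)-\bar\beta_n-\bar H_n^{-1}\big(\hat l_n(\hat\beta_n(\lambda))-\hat l_n(\bar\beta_n)\big),\\
\hat\beta_n^*(\lambda)&=prox_{\bar H_n,(\lambda/\sqrt n)r}\Big(\tilde\beta_n+D_n(\lambda)-\bar H_n^{-1}\big(\hat l_n^*(\bar\beta_n)-\hat l_n(\bar\beta_n)\big)\Big),\\
Z_n^*(\lambda)&=\sqrt n\big(\hat\beta_n^*(\lambda)-\tilde\beta_n\big).
\end{aligned}\tag{4}
$$

The anchor and $D_n$ are computed once, before resampling. The term $D_n$ corrects the quadratic model over the distance by which the penalty moves the estimator. Because of it, $\bar H_n$ may converge arbitrarily slowly, which matters when the Hessian involves a density. For least squares with the sample Gram matrix, $D_n=0$.

Take $\alpha_n\to0$ with $\sqrt n\alpha_n\to\infty$. We consider three anchors, with ties broken measurably.

**(A)** $\tilde\beta_n$ maximizes $J_n(a)=\sqrt n\int\{r(a+h/\sqrt n)-r(a)\}\,d\nu(h)$ over $\|a-\bar\beta_n\|\le\alpha_n$. Here $\nu$ is the uniform law on the unit ball.

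**(B)** $\tilde\beta_n=\bar\beta_n$.

**(C)** Given a flag, $\tilde\beta_n$ is a point of $S_{\hat\jmath}$ nearest to $\bar\beta_n$, where $\hat\jmath=\min\{j:\operatorname{dist}(\bar\beta_n,S_j)\le\alpha_n\}$.

*Remark 1:* The original proximal bootstrap cannot cover diverging penalty levels in general. Let $X_i\sim N(\beta_0,1)$ with $\beta_0=0$, and let $\hat Q_n(\beta)=(2n)^{-1}\sum_i(X_i-\beta)^2$ and $\bar H_n=1$. Take $r(\beta)=|\beta|^q$ with $1<q<2$, and $\lambda_n=n^{(q-1)/2}$. Then $Z_n$ has the nondegenerate law of $prox_r(G)$, where $G\sim N(0,1)$. The bootstrap root of Li (2021) equals

$$
prox_{(\sqrt n\alpha_n)^{q-1}r}\Big(\bar\beta_n/\alpha_n-\sqrt n\big(\hat l_n^*(\bar\beta_n)-\hat l_n(\bar\beta_n)\big)\Big)-\hat\beta_n/\alpha_n .
$$

This tends to zero whenever $\sqrt n\alpha_n\to\infty$. Varying $q$ gives a failure at every polynomial growth rate below $\sqrt n$.

### C. Assumptions and Consistency

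The first assumption localizes the problem at $\beta_0$.

**ASSUMPTION 1:** *(i) $Q$ has a gradient $l$ near $\beta_0$ with $l(\beta_0)=0$, and $l$ is differentiable at $\beta_0$ with symmetric positive definite derivative $H_0$. (ii) $\Lambda_n=o(\sqrt n)$ and $\sup_{\lambda\in\mathcal L_n}\|\hat\beta_n(\lambda)-\beta_0\|=o_p(1)$. (iii) $\sqrt n(\bar\beta_n-\beta_0)=O_p(1)$, and $\bar H_n$ is symmetric positive definite with $\bar H_n\to_pH_0$.*

The second asks for a quadratic expansion at the points to which the penalty can move the estimator.

**ASSUMPTION 2:** *For every $K<\infty$ and every $\delta_n\to0$,*

$$
\text{(i)}\ \sup_{\substack{\|b-\beta_0\|\le K\tau_n\\ \|\beta-\beta_0\|\le\delta_n}}\frac{\big|\hat Q_n(\beta)-\hat Q_n(b)-(l(b)+\hat l_n(\beta_0))'(\beta-b)-\frac12\|\beta-b\|_{H_0}^2\big|}{n^{-1}+\|\beta-b\|^2}=o_p(1),
$$

$$
\text{(ii)}\ \sup_{\substack{\|b-\beta_0\|\le K\tau_n\\ \|\beta-b\|\le K/\sqrt n}}\sqrt n\,\big\|\hat l_n(\beta)-l(b)-\hat l_n(\beta_0)-H_0(\beta-b)\big\|=o_p(1).
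$$

The third says that the bootstrap works for the score.

**ASSUMPTION 3:** *The variables $W_n=\sqrt n\,\hat l_n(\beta_0)$ and $W_n^*=\sqrt n(\hat l_n^*(\bar\beta_n)-\hat l_n(\bar\beta_n))$ satisfy $W_n=O_p(1)$ and $d_{BL}(W_n^*,W_n)=o_p(1)$.*

When $\mathcal L_n=\{\lambda_n\}$ with $\lambda_n$ bounded, these conditions follow from those of Li (2021), with the score remainders there read as locally uniform in $\beta$. For diverging $\Lambda_n$, the main extra requirement is continuity of the population Hessian. Appendix 1.4 gives the details.

**THEOREM 1:** *Let $r:\mathbb R^d\to\mathbb R$ be convex and let Assumptions 1–3 hold. Then $d_{BL}(Z_n^*,Z_n)\to_p0$, for the paths indexed by $\mathcal L_n$, in each of the following cases.*

*(a) Anchor (A) is used and $\Lambda_n=O(1)$.*

*(b) Anchor (B) is used, $\Lambda_n=O(n^{1/4})$, and $\beta_0$ lies outside a Lebesgue null set that depends only on $r$.*

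*(c) The penalty has a flag, as it does whenever it is definable, anchor (C) is used, and $\Lambda_n=o(\sqrt n)$.*

Because the whole path is approximated, the penalty level can be chosen from $\mathcal L_n$ by any data-dependent rule. Let $\hat m_n(\lambda)$ be the value of $Z_n^*(\lambda)$ at $W_n^*=0$. Fix $c\in\mathbb R^d$ and $\gamma\in(0,1)$. Let $\hat q_n$ be the conditional $(1-\gamma)$-quantile of $\sup_{\lambda\in\mathcal L_n}|c'(Z_n^*(\lambda)-\hat m_n(\lambda))|$.

**COROLLARY 1:** *In each case of Theorem 1, $\hat q_n=O_p(1)$, and for every $\eta>0$,*

$$
\liminf_{n\to\infty}P\left(\Big|c'\Big(\hat\beta_n(\lambda)-\frac{\hat m_n(\lambda)}{\sqrt n}-\beta_0\Big)\Big|\le\frac{\hat q_n+\eta}{\sqrt n}\ \text{ for all }\lambda\in\mathcal L_n\right)\ge1-\gamma .
$$

The margin $\eta$ allows for atoms in the law of $Z_n$. For least squares we also obtain a rate.

**THEOREM 2:** *Let $\hat Q_n(\beta)=(2n)^{-1}\sum_i(y_i-x_i'\beta)^2$ for i.i.d. $(x_i,y_i)$, and put $\xi_i=y_i-x_i'\beta_0$. Suppose that $Ey_i^2$, $E\|x_i\|^4$ and $E\|x_i\xi_i\|^4$ are finite, and that $Ex_ix_i'$ and $E\xi_i^2x_ix_i'$ are nonsingular. Let $r$ be convex with a flag, and let $\Lambda_n=o(\sqrt n)$. Use a $\sqrt n$-consistent $\bar\beta_n$, the matrix $\bar H_n=n^{-1}\sum_ix_ix_i'$, the multinomial bootstrap, and anchor (C). Then*

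$$
d_{BL}(Z_n^*,Z_n)=O_p\big((1+\Lambda_n)/\sqrt n\big).
$$

### D. Sharpness

Now take a single deterministic level $\lambda_n$, and let $F_n$ be the law of $Z_n(\lambda_n)$. An *estimator* $\hat F_n$ is any measurable function of the data with values in the set of probability laws. It may use knowledge of $r$, of $(\lambda_n)$ and of the model. It is *consistent* at a parameter value if $d_{BL}(\hat F_n,F_n)\to_p0$ there.

**THEOREM 3:** *In parts (a) and (b), the data are i.i.d. $N(\beta_0,1)$, the loss is $(2n)^{-1}\sum_i(X_i-\beta)^2$, and $\lambda_n=o(\sqrt n)$.*

*(a) If $\lambda_n$ is unbounded, there is a convex Lipschitz $r$ for which every estimator is inconsistent at all $\beta_0\in(0,1)$ outside a meager set.*

*(b) If $\lambda_n$ is nondecreasing and $\lambda_n/n^{1/4}$ is unbounded, there is a convex Lipschitz $r$ for which every estimator is inconsistent at almost every $\beta_0\in(0,1)$.*

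*(c) Consider least squares with i.i.d. data $y_i=x_i'\beta_0+\xi_i$, where $x_i\sim N(0,\theta I_d)$ and $\xi_i\sim N(0,1)$ are independent and $(\beta_0,\theta)\in\mathbb R^d\times(0,\infty)$ is unknown. Let $r$ be any nonconstant convex function that attains its minimum. Then for every estimator, the following hold at almost every $(\beta_0,\theta)$ with $\beta_0\notin\arg\min r$:*

- *if $\lambda_n\to\infty$, then $d_{BL}(\hat F_n,F_n)$ is not $o_p(\min\{1,\lambda_n/\sqrt n\})$;*
- *if $\limsup\lambda_n/\sqrt n>0$, then $\hat F_n$ is inconsistent.*

Each part shows that the range in the same part of Theorem 1 cannot be enlarged. Part (c) also matches the rate in Theorem 2 when $\lambda_n\to\infty$.

## III. Conclusion

In fixed dimension, the law of a convex-regularized estimator can be bootstrapped with one proximal step per draw well beyond bounded penalty levels. For arbitrary convex penalties, the limit is $O(1)$ if consistency is required everywhere, and $O(n^{1/4})$ (among nondecreasing levels) if it is required almost everywhere. For definable convex penalties the limit is $o(\sqrt n)$. We have not addressed growing dimension, nonconvex penalties, or the choice of $\alpha_n$ in finite samples.

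# Appendix

We write $\epsilon=\epsilon_n=n^{-1/2}$ and $t=\lambda\epsilon$, and take $n$ large. The letter $C$ denotes finite constants that may change from line to line.

## 1 Examples of Penalties and Losses

### 1.1 Lasso, elastic net, bridge and group lasso

Let $r(\beta)=\sum_gr_g(\beta_g)$ over disjoint blocks, with each $r_g$ convex and $C^2$ away from the origin. Let $S_j$ consist of the vectors with at most $j$ nonzero blocks.

If $\beta_0\in S_j\setminus S_{j-1}$, then every nearby $a\in S_j$ has the same nonzero blocks. The map $\Phi_t$ acts block by block, and $a-\beta_0$ vanishes on the zero blocks. On a nonzero block, $\Phi_t(x)_g=t\nabla r_g(prox_{tr_g}(x_g))$, which is $Ct$-Lipschitz near $\beta_{0g}$ for small $t$. This proves (3). Anchor (C) sets the smallest blocks of $\bar\beta_n$ to zero.

### 1.2 Fused lasso, SLOPE and other polyhedral penalties

Let $r$ be a maximum of finitely many affine functions, and let $S_j=\{\beta:\dim\partial r(\beta)\ge d-j\}$. For $y$ near $\beta_0$, $\partial r(y)$ is the face of the polytope $\partial r(\beta_0)$ on which $s\mapsto s'(y-\beta_0)$ is largest. Hence each $S_j$ is closed.

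If $\beta_0\in S_j\setminus S_{j-1}$ and $a\in S_j$ is nearby, the face $\partial r(a)$ is the whole polytope. So $s'(a-\beta_0)$ is constant on $\partial r(\beta_0)$. It follows that $\partial r(y+a-\beta_0)=\partial r(y)$ for $y$ near $\beta_0$, and the left side of (3) is zero.

### 1.3 Nuclear norm

Use the Frobenius norm, and let $S_j$ be the matrices of rank at most $j$. The map $\Phi_t$ replaces each singular value $\sigma$ by $\min\{\sigma,t\}$.

Near a matrix $\Theta_0$ of rank $j$, the leading $j$ singular values are separated from zero and from the others. Write $U\Sigma V'$ for the leading rank-$j$ part of $X$. Then $O(X)=UV'$ and $N(X)=X-U\Sigma V'$ are smooth near $\Theta_0$, and for small $t$,

$$
\Phi_t(X)=tO(X)+\Phi_t(N(X)).
$$

If $\Theta_0+\Delta\in S_j$, then $N(\Theta_0+\Delta)=N(\Theta_0)=0$. Therefore

$$
\|N(X+\Delta)-N(X)\|=\Big\|\int_0^1\big(DN(X+s\Delta)-DN(\Theta_0+s\Delta)\big)\Delta\,ds\Big\|\le C\|\Delta\|\,\|X-\Theta_0\|.
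$$

Since $\Phi_t$ is 1-Lipschitz, (3) follows. Anchor (C) is a truncated singular value decomposition.

### 1.4 Losses

Suppose that $Q$ is $C^2$ near $\beta_0$, that $\hat Q_n$ is Lipschitz there with gradient $\hat l_n$ almost everywhere, and that for every $\delta_n\to0$,

$$
\sup_{\|\beta-\beta_0\|\le\delta_n}\|\hat l_n(\beta)-l(\beta)-\hat l_n(\beta_0)\|=o_p(\epsilon).\tag{5}
$$

Then $\hat Q_n(\beta)-Q(\beta)-\hat l_n(\beta_0)'\beta$ has Lipschitz constant $o_p(\epsilon)$ on shrinking balls around $\beta_0$. Taylor's theorem for $Q$ and $l$, together with $2\epsilon\|\beta-b\|\le\epsilon^2+\|\beta-b\|^2$, gives Assumption 2 for every $\Lambda_n=o(\sqrt n)$.

Condition (5) is ordinary stochastic equicontinuity. It holds when $\hat l_n$ is an i.i.d. average of scores that form a Donsker class and are $L^2$-continuous at $\beta_0$. All three conditions hold for quantile regression and support vector regression when $E\|x_i\|^2<\infty$ and the conditional density of $y_i$ is bounded and continuous.

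For a convex loss, Assumption 1(ii) follows from Assumption 1(i), $\Lambda_n=o(\sqrt n)$, and locally uniform convergence of $\hat Q_n-\hat Q_n(\beta_0)$ to $Q-Q(\beta_0)$. Indeed, on a small sphere around $\beta_0$ the loss exceeds its value at the center by a fixed amount, while the penalty changes by only $O(\tau_n)$.

If $\Lambda_n$ is bounded, no extra smoothness is needed, because $b-\beta_0=O(\epsilon)$. Assumption 2(i) then follows by subtracting the expansions at $\beta$ and at $b$ in Assumption 2 of Li (2021). Assumption 2(ii) follows from (5) and the differentiability of $l$ at $\beta_0$. Condition (5) and our Assumption 3 follow from Assumptions 3–4 of that paper, with locally uniform remainders, by the argument in its appendix.

## 2 Proof of Proposition 1

We use Theorem 1.3 of Loi (1998). Given finitely many definable subsets of a Euclidean space, the space has a finite partition into connected definable $C^2$ submanifolds, called strata, with three properties:

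1. Each given set is a union of strata.
2. The frontier $\overline N\setminus N$ of each stratum $N$ is a union of strata.
3. If $M\subseteq\overline N\setminus N$ are strata and $y_0\in M$, there is a $C$ such that $\operatorname{dist}(v,T_yN)\le C\|y-y_0\|$ for all unit vectors $v\in T_{y_0}M$ and all $y\in N$ near $y_0$.

We also use the fact that the frontier of a nonempty definable set has smaller dimension than the set (van den Dries and Miller 1996).

The set $\Gamma=\{(t,x,\Phi_t(x)):t\ge0\}$ is definable, because the proximal point is described by a first-order formula in $r$. Apply the theorem to $\Gamma$ and its closed subset $\Gamma_0=\{0\}\times\mathbb R^d\times\{0\}$. Identify $\Gamma_0$ with $\mathbb R^d$, and let $S_j$ be the union of its strata of dimension at most $j$. By property 2 and the dimension fact, $S_j$ is closed. For the same reasons, near any $\beta_0\in S_j\setminus S_{j-1}$ it coincides with the stratum $M$ that contains $\beta_0$.

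Put $y_0=(0,\beta_0,0)$ and take a unit vector $v\in T_{\beta_0}M$. Let $(t,x)$ be close to $(0,\beta_0)$ with $t>0$, and let $N\subseteq\Gamma$ be the stratum containing $y=(t,x,\Phi_t(x))$. There are finitely many strata, so $y_0\in\overline N$ when $y$ is close enough to $y_0$. Hence $M\subseteq\overline N\setminus N$. Property 3 and (2) give

$$
\operatorname{dist}\big((0,v,0),T_yN\big)\le C(t+\|x-\beta_0\|).
$$

If $\Phi$ is differentiable at $(t,x)$, then $T_yN$ lies in the graph of its derivative. The norm of that derivative is at most the local Lipschitz constant of $\Phi$. At such points, therefore,

$$
\|D_x\Phi_t(x)v\|\le C(t+\|x-\beta_0\|).
$$

By the theorems of Rademacher and Fubini, this bound can be integrated along almost every short segment in direction $v$. Continuity of $\Phi$ extends the result to every such segment. Thus, for small $h\in T_{\beta_0}M$,

$$
\|\Phi_t(x+h)-\Phi_t(x)\|\le C\|h\|\big(t+\|x-\beta_0\|+\|h\|\big).
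$$

Finally, $M$ is $C^2$. So for $a\in M$ near $\beta_0$, the projection $h$ of $a-\beta_0$ onto $T_{\beta_0}M$ satisfies $\|a-\beta_0-h\|\le C\|a-\beta_0\|^2$. Since $\Phi_t$ is 1-Lipschitz, (3) follows. ∎

## 3 Proofs of Theorem 1 and Corollary 1

Put $\mu=\mu(H_0)$ and suppress the argument $\lambda$. All bounds are uniform in $\lambda\in\mathcal L_n$. We show that $Z_n$ and $Z_n^*$ are close to the same deterministic Lipschitz function of $W_n$ and $W_n^*$.

*Step 1: the deterministic map.* Choose a closed ball around $\beta_0$ on which $Q$ is differentiable, $Q(\beta)-Q(\beta_0)\ge\mu\|\beta-\beta_0\|^2/4$, and $r$ is $L$-Lipschitz. Let $\beta_t$ minimize $Q+tr$ on this ball. Comparison with $\beta_0$ gives $\|\beta_t-\beta_0\|\le4Lt/\mu$. So $\beta_t$ is interior, $-l(\beta_t)\in t\partial r(\beta_t)$, and $\|l(\beta_t)\|\le Lt$.

For $w\in\mathbb R^d$, let $b=b_t(w)$ minimize

$$
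G_w(\beta)=(l(\beta_t)+\epsilon w)'(\beta-\beta_t)+\tfrac12\|\beta-\beta_t\|_{H_0}^2+t\,r(\beta).
$$

Equivalently,

$$
u:=-l(\beta_t)-\epsilon w-H_0(b-\beta_t)\in t\partial r(b).
$$

We have $b_t(0)=\beta_t$, and $b_t$ is $(\epsilon/\mu)$-Lipschitz by (1). Hence

$$
\|b-\beta_0\|+\|u\|\le C\tau_n(1+\|w\|).\tag{6}
$$

Define the path $\Psi_n(w)$ by $\Psi_n(w)(\lambda)=\sqrt n(b_t(w)-\beta_0)$. The map $\Psi_n$ is deterministic and $(1/\mu)$-Lipschitz.

*Step 2: the estimator.* Take $w=W_n$. Choose $\delta_n\to0$ so that, with probability tending to one, $\hat\beta_n$ and $b$ lie within $\delta_n$ of $\beta_0$ for all $\lambda$. We combine strong convexity of $G_w$, optimality of $\hat\beta_n$, and Assumption 2(i) with base point $\beta_t$:

$$
\begin{aligned}
\tfrac\mu2\|\hat\beta_n-b\|^2&\le G_w(\hat\beta_n)-G_w(b)\le o_p(1)\big(2\epsilon^2+\|\hat\beta_n-\beta_t\|^2+\|b-\beta_t\|^2\big)\\
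&\le o_p(1)\big(2\epsilon^2+2\|\hat\beta_n-b\|^2+3\epsilon^2\|W_n\|^2/\mu^2\big).
\end{aligned}
$$

Therefore

$$
\|Z_n-\Psi_n(W_n)\|_\infty=o_p(1),\qquad\hat\beta_n-\beta_t=O_p(\epsilon).\tag{7}
$$

*Step 3: the bootstrap.* Let $\beta^*$ and $\hat\Psi_n(w)$ be $\hat\beta_n^*$ and $Z_n^*$ with $W_n^*$ replaced by an arbitrary $w$. By (4),

$$
\bar H_n(\tilde\beta_n+D_n-\beta^*)-\epsilon w\in t\partial r(\beta^*).
$$

With $b$ and $u$ as in Step 1, put

$$
\Delta=\tilde\beta_n-\beta_0,\qquad v=\Phi_t(b+u+\Delta)-\Phi_t(b+u),\qquad e=\bar H_n(\beta_0+D_n-b)-\epsilon w-u.
$$

Since $\Phi_t(b+u)=u$, we have $u+v\in t\partial r(b+\Delta-v)$. Applying (1) to this pair gives

$$
\|\beta^*-(b+\Delta-v)\|\le\|e+(\bar H_n-I)v\|/\mu(\bar H_n).
$$

On the event $\|\bar H_n-H_0\|\le\mu/2$, it follows that

$$
\|\hat\Psi_n(w)-\Psi_n(w)\|_\infty\le C\sqrt n\sup_{\lambda\in\mathcal L_n}(\|e\|+\|v\|).\tag{8}
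$$

To bound $e$, use (7) and apply Assumption 2(ii) to the pairs $(\hat\beta_n,\beta_t)$ and $(\bar\beta_n,\beta_0)$:

$$
\hat l_n(\hat\beta_n)-\hat l_n(\bar\beta_n)=l(\beta_t)+H_0(\hat\beta_n-\beta_t)-H_0(\bar\beta_n-\beta_0)+o_p(\epsilon).
$$

Substituting the definitions of $D_n$ and $u$ into $e$ now yields

$$
e=(\bar H_n-H_0)\big((\hat\beta_n-b)-(\bar\beta_n-\beta_0)\big)+o_p(\epsilon).
$$

For bounded $w$, both $\hat\beta_n-b$ and $\bar\beta_n-\beta_0$ are $O_p(\epsilon)$. So $e=o_p(\epsilon)$, uniformly over bounded sets of $w$.

*Step 4: the anchor.* For fixed $K$, let

$$
\omega_n(a)=\sqrt n\sup\big\{\|\Phi_t(x+a-\beta_0)-\Phi_t(x)\|:0\le t\le\tau_n,\ \|x-\beta_0\|\le K\tau_n\big\}.
$$

We show that $\omega_n(\tilde\beta_n)=o_p(1)$ in each case.

*Case (a).* With probability tending to one, $\beta_0$ is feasible in (A). Then $\|\tilde\beta_n-\beta_0\|\le2\alpha_n$ and $J_n(\tilde\beta_n)\ge J_n(\beta_0)$. It therefore suffices to prove $\omega_n(a_n)\to0$ for every deterministic sequence $a_n\to\beta_0$ with $J_n(a_n)\ge J_n(\beta_0)$.

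The convex functions $f_n(h)=\{r(a_n+\epsilon h)-r(a_n)\}/\epsilon$ vanish at zero and are equi-Lipschitz on compact sets. Let $f$ be a locally uniform subsequential limit, and let $r'_{\beta_0}$ be the directional derivative of $r$ at $\beta_0$. For fixed $s>0$ and $\epsilon\le s$, convexity gives $f_n(h)\le\{r(a_n+sh)-r(a_n)\}/s$. Letting $n\to\infty$ and then $s\downarrow0$ gives $f\le r'_{\beta_0}$. On the other hand,

$$
\int f_n\,d\nu=J_n(a_n)\ge J_n(\beta_0)\ge\int r'_{\beta_0}\,d\nu .
$$

So $f=r'_{\beta_0}$ on the unit ball. For $\|h\|>1$, convexity gives $f(h)\ge\|h\|f(h/\|h\|)=r'_{\beta_0}(h)$. Hence $f_n\to r'_{\beta_0}$ locally uniformly.

A change of variables gives $\sqrt n\,\Phi_{\lambda\epsilon}(a_n+\epsilon z)=z-prox_{\lambda f_n}(z)$. For bounded $(\lambda,z)$, these proximal points lie in a fixed ball by (2). By strong convexity they converge to $prox_{\lambda r'_{\beta_0}}(z)$, uniformly in such $(\lambda,z)$. The same limit holds for the constant sequence $\beta_0$. Since $\tau_n=O(\epsilon)$, we get $\omega_n(a_n)\to0$.

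*Case (b).* We use the subgradient form of Alexandrov's theorem (Mignot 1976). For almost every $\beta_0$, the function $r$ is differentiable at $\beta_0$ and there is a matrix $A$ with

$$
\sup_{s\in\partial r(p)}\|s-\nabla r(\beta_0)-A(p-\beta_0)\|=o(\|p-\beta_0\|)\quad\text{as }p\to\beta_0 .
$$

Let $\|a-\beta_0\|\le C\epsilon$, and let $t$ and $x$ be as in $\omega_n$. By (2), the points $prox_{tr}(x)$ and $prox_{tr}(x+a-\beta_0)$ are within $O(\tau_n)$ of $\beta_0$. They are within $C\epsilon$ of each other. The two residuals are $t$ times subgradients at these points. Hence, uniformly in such $a$,

$$
\omega_n(a)\le\sqrt n\,\tau_n\big(C\epsilon+o(\tau_n)\big)=C\tau_n+o(\sqrt n\,\tau_n^2).
$$

This tends to zero when $\Lambda_n=O(n^{1/4})$. Since $\bar\beta_n-\beta_0=O_p(\epsilon)$, the claim follows.

*Case (c).* Let $\beta_0\in S_j\setminus S_{j-1}$. The closed set $S_{j-1}$ is at a positive distance from $\beta_0$, and $\|\bar\beta_n-\beta_0\|=o_p(\alpha_n)$. So $\hat\jmath=j$ with probability tending to one. On that event, $\tilde\beta_n\in S_j$ and $\|\Delta\|\le2\|\bar\beta_n-\beta_0\|=O_p(\epsilon)$. Now (3) gives $\omega_n(\tilde\beta_n)=O_p(\tau_n)$.

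Combining Step 4 with (6), (8) and the bound on $e$, we obtain for every $K$

$$
\sup_{\|w\|\le K}\|\hat\Psi_n(w)-\Psi_n(w)\|_\infty=o_p(1).\tag{9}
$$

*Step 5: conclusion.* We have $Z_n^*=\hat\Psi_n(W_n^*)$, so for every $K$,

$$
\begin{aligned}
d_{BL}(Z_n^*,Z_n)\le{}&E\min\{2,\|Z_n-\Psi_n(W_n)\|_\infty\}+\max\{1,\mu^{-1}\}\,d_{BL}(W_n^*,W_n)\\
&+E_{\mathcal W}\big[\|\hat\Psi_n(W_n^*)-\Psi_n(W_n^*)\|_\infty1\{\|W_n^*\|\le K\}\big]+2P_{\mathcal W}(\|W_n^*\|>K).
\end{aligned}\tag{10}
$$

The first three terms tend to zero in probability by (7), Assumption 3 and (9). Also,

$$
P_{\mathcal W}(\|W_n^*\|>K)\le P(\|W_n\|>K-1)+d_{BL}(W_n^*,W_n).
$$

Letting $n\to\infty$ and then $K\to\infty$ proves Theorem 1. ∎

*Proof of Corollary 1.* Let $V_n=\sup_\lambda|c'(Z_n-\hat m_n)|$ and $V_n^*=\sup_\lambda|c'(Z_n^*-\hat m_n)|$, and note that $\hat m_n=\hat\Psi_n(0)$. The deterministic functions

$$
\varphi_n(w)=\sup_\lambda|c'(\Psi_n(w)-\Psi_n(0))(\lambda)|
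$$

are uniformly Lipschitz and vanish at zero. By (7) and (9), Step 5 applies with $\varphi_n$ in place of $\Psi_n$. It gives $d_{BL}(V_n^*,V_n)\to_p0$. Since $V_n=O_p(1)$, it follows that $\hat q_n=O_p(1)$.

Fix $0<\kappa<\min\{\eta,1-\gamma\}$. Testing against ramp functions of width $\kappa$ shows that, with probability tending to one, the distribution function of $V_n$ at $\hat q_n+\kappa$ is at least $1-\gamma-\kappa$. On that event, $\hat q_n+\eta$ is at least the deterministic $(1-\gamma-\kappa)$-quantile of $V_n$. Hence $P(V_n\le\hat q_n+\eta)\ge1-\gamma-\kappa-o(1)$. Let $\kappa\downarrow0$. ∎

## 4 Proof of Theorem 2

Step 1 and inequalities (8) and (10) apply unchanged. We bound the terms of (10). The event $\|\bar H_n-H_0\|>\mu/2$ has probability $O(1/n)$, so we work on its complement. Here $l(\beta)=H_0(\beta-\beta_0)$ and $D_n=0$. Therefore

$$
u=-\epsilon w-H_0(b-\beta_0),\qquad e=-(\bar H_n-H_0)(b-\beta_0).
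$$

*First term.* The estimator satisfies $-\epsilon W_n-\bar H_n(\hat\beta_n-\beta_0)\in t\partial r(\hat\beta_n)$. By (1) and (6),

$$
\|Z_n-\Psi_n(W_n)\|_\infty\le C\tau_n\sqrt n\,\|\bar H_n-H_0\|\,(1+\|W_n\|).
$$

The right side has expectation $O(\tau_n)$ by the Cauchy–Schwarz inequality.

*Second term.* Let $P_n$ and $P_n^*$ be the empirical and bootstrap measures. Then

$$
W_n^*=-\sqrt n(P_n^*-P_n)(x\xi)+\sqrt n(P_n^*-P_n)(xx')\,(\bar\beta_n-\beta_0).
$$

The conditional expected norm of the second summand is at most $(P_n\|x\|^4)^{1/2}\|\bar\beta_n-\beta_0\|=O_p(\epsilon)$.

Theorem 1 of Bonis (2020) applies to i.i.d. centered vectors $Y_i$ with identity covariance. It bounds the 2-Wasserstein distance between the law of $n^{-1/2}\sum_iY_i$ and $N(0,I_d)$ by $14d^{1/4}(E\|Y_1\|^4/n)^{1/2}$. After standardizing, apply it to $W_n$, and conditionally to the first summand. The two Gaussian approximations have covariances $E\xi_i^2x_ix_i'$ and the sample covariance of $x_i\xi_i$. These differ by $O_p(\epsilon)$ and the former is nonsingular, so their square roots also differ by $O_p(\epsilon)$. Hence $d_{BL}(W_n^*,W_n)=O_p(\epsilon)$ and $E_{\mathcal W}\|W_n^*\|=O_p(1)$.

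*Third and fourth terms.* Take $K=c_0/\tau_n$, with $c_0>0$ small enough that (6) gives $\|b+u-\beta_0\|\le\rho$ for $\|w\|\le K$. As in Case (c) above, $\Delta=O_p(\epsilon)$ and (3) applies with probability tending to one. Then (3) and (6) give

$$
\sqrt n(\|e\|+\|v\|)\le O_p(\tau_n)(1+\|w\|),
$$

uniformly in $\lambda$ and $\|w\|\le K$. By (8), the third term is $O_p(\tau_n)$. The fourth is $O_p(\tau_n)$ by Markov's inequality. ∎

## 5 Proof of Theorem 3

Let $\vartheta$ denote the parameter, and write $F_{n,\vartheta}$ for $F_n$. For a scale $\kappa_n>0$, put

$$
R_n(\vartheta)=E_\vartheta\min\{1,d_{BL}(\hat F_n,F_{n,\vartheta})/\kappa_n\}.
$$

The error is $o_p(\kappa_n)$ at $\vartheta$ exactly when $R_n(\vartheta)\to0$. For $n\ge d$, the penalized estimator is almost surely unique. The function $R_n$ is then continuous, because the law of the sample is continuous in total variation.

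Two laws with Kullback–Leibler divergence $\mathrm{KL}$ satisfy $\int\min(dP,dP_1)\ge e^{-\mathrm{KL}}/2$ (Tsybakov 2009, Lemma 2.6). Applying this to the laws of the sample and using the triangle inequality,

$$
R_n(\vartheta)+R_n(\vartheta_1)\ge\tfrac12e^{-\mathrm{KL}}\min\{1,d_{BL}(F_{n,\vartheta},F_{n,\vartheta_1})/\kappa_n\}.\tag{11}
$$

Write $t_n=\lambda_n\epsilon_n$.

### 5.1 Parts (a) and (b)

Take $\kappa_n=1$. Here $\hat\beta_n=prox_{t_nr}(\bar X_n)$. Call $x$ an *$n$-edge* if $prox_{t_nr}$ is constant on $[x-\epsilon_n,x]$. Let $r'_+$ denote the right derivative. The proximal map equals $g$ on $g+t_n\partial r(g)$. So if the interval $\partial r(g)$ has length at least $1/\lambda_n$, then $g+t_nr'_+(g)$ is an $n$-edge.

We claim that there is a universal $c_1>0$ such that every $n$-edge $x$ satisfies

$$
R_n(x+\epsilon_nh_0)+R_n(x+\epsilon_nh_1)\ge3c_1\qquad\text{for }|h_0|\le\tfrac14,\ 1\le h_1\le2.\tag{12}
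$$

To prove it, let $\phi(z)=\sqrt n\{prox_{t_nr}(x+\epsilon_nz)-prox_{t_nr}(x)\}$. This function is 1-Lipschitz and vanishes on $[-1,0]$. Under $\beta_0=x+\epsilon_nh$, the variable $Z_n$ has the law of $Y_h=\phi(G+h)-h$ with $G\sim N(0,1)$, up to a shift that does not depend on $h$.

The variable $Y_h$ is nonincreasing in $h$. On the event $-\frac34\le G\le-\frac12$, we have $Y_{h_0}=-h_0\ge-\frac14$ and $Y_{h_1}\le G\le-\frac12$. Hence

$$
E\tanh Y_{h_0}-E\tanh Y_{h_1}\ge\big(\tanh\tfrac12-\tanh\tfrac14\big)\,P\big(-\tfrac34\le G\le-\tfrac12\big)>0 .
$$

Since $\tanh\in BL_1$ and $\mathrm{KL}=(h_1-h_0)^2/2\le3$, inequality (11) gives (12).

Every point at which $\hat F_n$ is consistent belongs to one of the closed sets

$$
A_N=\{\beta:R_n(\beta)\le c_1\text{ for all }n\ge N\}.
$$

*Part (a).* Choose $n_k\uparrow\infty$ with $\sum_k1/\lambda_{n_k}\le1$. Let $(g_k)$ enumerate the rationals in $(0,1)$, and set

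$$
r(\beta)=\sum_k\lambda_{n_k}^{-1}|\beta-g_k| .
$$

This function is convex and 1-Lipschitz. It has an $n_k$-edge $x_k$ with $|x_k-g_k|\le t_{n_k}\to0$. Every open subinterval of $(0,1)$ therefore contains both $x_k$ and $x_k+\epsilon_{n_k}$ for infinitely many $k$. By (12), no such interval is contained in any $A_N$. So $(0,1)\cap\bigcup_NA_N$ is meager.

*Part (b).* Choose $n_k\uparrow\infty$ with $t_{n_k}\le1$ and $\sum_k2\sqrt{n_k}/\lambda_{n_k}^2\le1$. Let $\mathcal G_k=t_{n_k}\mathbb Z\cap[0,1]$, which has at most $2/t_{n_k}$ points. Set

$$
r(\beta)=|\beta|+\sum_k\lambda_{n_k}^{-1}\sum_{g\in\mathcal G_k}(\beta-g)^+ .
$$

The weights in the double sum total at most 1, so $r$ is convex and 2-Lipschitz.

Fix $\beta\in(0,1)$ and $k$. Let $g$ be the largest point of $\mathcal G_k$ strictly below $\beta$. Then $\beta-g\le t_{n_k}$ and $1<r'_+(g)\le2$. Since $\lambda_m$ is nondecreasing, $x_m=g+t_mr'_+(g)$ is an $m$-edge for every $m\ge n_k$.

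We have $x_{n_k}>\beta$, while $x_m\to g<\beta$ as $m\to\infty$. Let $m=m_k$ be the first index after $n_k$ with $x_m\le\beta$. Then

$$
0\le\beta-x_m\le2(t_{m-1}-t_m)\le2\lambda_m(\epsilon_{m-1}-\epsilon_m)=o(\epsilon_m)\qquad\text{as }k\to\infty .
$$

So for infinitely many $m$, the point $\beta$ lies within $\epsilon_m/4$ of an $m$-edge $x_m$.

If $\beta\in A_N$, then (12) shows that $A_N$ misses $[x_m+\epsilon_m,x_m+2\epsilon_m]$ for all such $m\ge N$. Hence $\beta$ is not a density point of $A_N$. By the Lebesgue density theorem, each set $A_N\cap(0,1)$ is null. ∎

### 5.2 Part (c)

Let $\lambda_n\to\infty$ and $\kappa_n=\min\{1,t_n\}$. The argument below also applies along subsequences. The second assertion of part (c) then follows by taking a subsequence on which $t_n$ is bounded away from zero.

Suppose that $R_n\to0$ on a set of positive measure on which $\beta_0\notin\arg\min r$. By Egorov's theorem, the convergence is uniform on a compact subset $A$ of positive measure.

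*Choice of two parameter values.* For $\vartheta=(\beta_0,\theta)\in A$, put $u=u_n(\vartheta)=\Phi_{t_n/\theta}(\beta_0)$. The residual is 1-Lipschitz and vanishes at a minimizer of $r$, so $\|u\|\le C$ on $A$. The second bound in (2) gives $\|\Phi_s\|\ge\min\{s,\frac12\}\|\Phi_1\|$ for $s>0$. Also, $\Phi_1$ is continuous and vanishes only on $\arg\min r$. Hence $\|u\|\ge c_2\kappa_n$ on $A$ for some $c_2>0$. By (2) again, the maps $u_n$ are Lipschitz on $A$, uniformly in $n$.

Define

$$
T_n(\beta_0,\theta)=\big(\beta_0+\epsilon u,\ \theta/(1+\epsilon)\big).
$$

On $A$, the map $T_n-\mathrm{id}$ has supremum norm and Lipschitz constant at most $C\epsilon$. So $\operatorname{vol}(T_nA)\ge(1-C\epsilon)^{d+1}\operatorname{vol}(A)$. Both $A$ and $T_nA$ lie in the $C\epsilon$-neighborhood of $A$, whose volume tends to $\operatorname{vol}(A)$. They must therefore intersect for large $n$.

Choose $\vartheta=(\beta_0,\theta)\in A$, depending on $n$, with $\vartheta_1=(\beta_1,\theta_1)=T_n\vartheta\in A$. The divergence between the two laws of the sample is

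$$
\mathrm{KL}=\tfrac{nd}2\{\epsilon-\log(1+\epsilon)\}+\tfrac\theta2\|u\|^2\le C .
$$

*Separation of the two laws.* Put $p=\beta_0-u$. Then

$$
\theta(\beta_0-p)=\theta_1(\beta_1-p)=\theta u\in t_n\partial r(p).
$$

Couple the two samples by using the same errors $\xi_i$ and the regressors $\sqrt\theta z_i$ and $\sqrt{\theta_1}z_i$, with $z_i\sim N(0,I_d)$. Let

$$
S=n^{-1}\sum_iz_iz_i',\qquad G=n^{-1/2}\sum_iz_i\xi_i,\qquad B=\|G\|+\sqrt n\|S-I\| .
$$

Then $EB\le C$. The estimator $\hat\beta$ under $\vartheta$ satisfies

$$
\epsilon\sqrt\theta\,G+S\theta u-\theta S(\hat\beta-p)\in t_n\partial r(\hat\beta),
$$

and the estimator $\hat\beta_1$ under $\vartheta_1$ satisfies

$$
\epsilon\sqrt{\theta_1}\,G+S\theta u-\theta_1S(\hat\beta_1-p)\in t_n\partial r(\hat\beta_1).
$$

The event $\|S-I\|\le\frac12$ has probability $1-O(1/n)$. On it, two applications of (1) give

$$
\|\hat\beta-p\|\le C\big\|\epsilon\sqrt\theta\,G+(S-I)\theta u\big\|\le C\epsilon B,
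$$

$$
\|\hat\beta_1-\hat\beta\|\le C\big\|\epsilon(\sqrt{\theta_1}-\sqrt\theta)G-(\theta_1-\theta)S(\hat\beta-p)\big\|\le C\epsilon^2B .
$$

Thus $Y=\sqrt n(\hat\beta-p)$ is tight. Translate both laws by $\sqrt n\,u$. Then $F_{n,\vartheta}$ becomes the law of $Y$, and $F_{n,\vartheta_1}$ becomes a law within $C\epsilon$ of that of $Y-u$ in $d_{BL}$.

Let $f(y)=\tanh(u'y/\|u\|)$, which belongs to $BL_1$. Choose $K$ with $P(\|Y\|\le K)\ge\frac12$ for all large $n$. The difference $f(Y)-f(Y-u)$ is always nonnegative. Since $\|u\|\le C$, it is at least a fixed positive multiple of $\|u\|$ when $\|Y\|\le K$. Hence, for some $c_3>0$,

$$
d_{BL}(F_{n,\vartheta},F_{n,\vartheta_1})\ge c_3\kappa_n-C\epsilon .
$$

Because $\kappa_n/\epsilon=\min\{\sqrt n,\lambda_n\}\to\infty$, the right side is eventually at least $c_3\kappa_n/2$. By (11), $R_n(\vartheta)+R_n(\vartheta_1)$ is bounded away from zero. This contradicts uniform convergence on $A$. ∎
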